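# The Minimax Rate of Stochastic System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the Kalman filter of an unknown linear system can be identified from $N$ output samples, with no inputs and no assumption on conditioning. For marginally stable systems with $n$ states and $m$ outputs, the minimax relative error in the block-Toeplitz matrix of the first $s$ Markov parameters has order
$$\sqrt{\frac{s(m+\log(1/\delta))}{N}}+\frac{smn^2}{N}$$
at confidence $1-\delta$. After a burn-in that does not depend on the system matrices, our upper and lower bounds match up to universal constants. In particular, order $mn^2$ samples are needed to learn even the product $CK$, although the filter has only $2mn$ free parameters. The upper bound depends neither on the stability margin of the filter nor on the initial state. We also show that the usual steady-state initialization changes the problem: with one output, it lowers the sample complexity from order $n^2$ to $O(n\log^2 n)$.

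## 1 Introduction

A Kalman filter can be designed from data alone. Given one output trajectory of
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}$$
stochastic system identification asks for $A$, $C$ and the steady-state Kalman gain $K$. Subspace methods regress future outputs on $p$ past outputs and then factor the result [2]. Their asymptotic theory is classical [3].

Tsiamis and Pappas [1] gave the first finite sample guarantees. Their regression error has a term of order $N^{-1/2}$, up to logarithms, and a truncation bias proportional to $\|(A-KC)^p\|$. They assume that the filter starts in steady state. They ask for an analysis without this assumption, and for lower bounds.

Later analyses keep the truncation term [4, 5], and the logarithm-free bound for the prediction error method [6] has a system-dependent burn-in. Since $\rho(A-KC)$ can be arbitrarily close to one, these guarantees are not uniform over systems of a given order. At $\rho(A-KC)=1$, Bauer [7] proves consistency of a subspace method for simple spectral zeros. His rate is slower than $N^{-1/2}$, and he exhibits a bias of order $1/p$. Long memory can be handled in prediction under spectral restrictions [8], and in identification with inputs [9], but neither result recovers $K$. Lower bounds are known for fully observed systems [10, 11], and [5] shows that the realization step can be very ill-conditioned. These results leave open how hard it is to estimate the filter before any realization is attempted.

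We answer this question. Our contributions are the following.

- We prove a lower bound of order $\sqrt{sm/N}+smn^2/N$ for all algorithms. It holds for asymptotically stable, stationary systems. The second term comes from a construction in which $m-1$ white outputs hide a noise source in the remaining output.
- We give an algorithm that attains this bound for every marginally stable system and every initial state. It removes the truncation bias of [1] and the factors of $\log N$ in the leading term. We know of no earlier $N^{-1/2}$ guarantee that is uniform over all systems of a given order.
- We show that, for one output, the quadratic lower bound fails under steady-state initialization. It holds again if the first $n$ outputs are withheld.

The main text explains the arguments, and the Appendix contains the full proofs.

## 2 Problem formulation

In (1), let $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. The variables $w_k\sim\mathcal N(0,Q)$, $v_k\sim\mathcal N(0,R)$ and $x_0\sim\mathcal N(0,\Sigma_0)$ are independent. All five matrices are unknown.

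**Assumption 1.** $\rho(A)\le1$, $(A,C)$ is observable, $(A,Q^{1/2})$ is controllable, and $R\succ0$. ⋄

Let $P$ be the stabilizing solution of the filtering Riccati equation. Put $\bar R=CPC^*+R$ and $K=APC^*\bar R^{-1}$, so that $\rho(A-KC)<1$ [12]. Assumption 1 is always in force. The other two assumptions of [1] are used only where stated.

**Assumption 2.** $\Sigma_0=P$. ⋄

**Assumption 3.** $(A,K)$ is controllable. ⋄

For every $\Sigma_0$, the outputs obey
$$\hat x_{k+1}=A\hat x_k+Ke_k,\qquad y_k=C\hat x_k+e_k, \tag{2}$$
with $e_k$ i.i.d. $\mathcal N(0,\bar R)$. To see this, draw $\tilde x_0\sim\mathcal N(0,P)$ independently of the noises and start the filter at $\hat x_0=x_0-\tilde x_0$. The error $x_k-\hat x_k$ then evolves exactly as in steady state. Here $\hat x_0$ may be arbitrarily large and may depend on $e$. Assumption 2 permits the choice $\hat x_0=0$.

The Markov parameters of the filter are the coefficients of
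$$H(z)=I+\sum_{k\ge1}CA^{k-1}Kz^k .$$
For a power series $F$, let $\mathcal T_s(F)$ be the lower triangular block-Toeplitz matrix whose first block column is $F_0,\dots,F_{s-1}$. Thus $\mathcal T_s(H)$ is the matrix $\mathcal T_s$ of [1]. For an estimate with $\hat H(0)=I$, define
$$\operatorname{err}_s(\hat H)=\big\|\mathcal T_s(\bar R^{-1/2}H^{-1}\hat H\bar R^{1/2})-I\big\| .$$
This relative error is invariant under changes of state and output coordinates. For $s=2$ it equals $\|\bar R^{-1/2}(\hat H_1-CK)\bar R^{1/2}\|$.

**Problem 1 (Minimax error).** Find the infimum $\mathcal E$ of all $\epsilon$ for which some algorithm, given $y_0,\dots,y_{N-1}$, satisfies $\mathbb P(\operatorname{err}_s>\epsilon)\le\delta$ for every $\Sigma_0$ and every system obeying Assumptions 1 and 3. ⋄

We write $\ell=\log(N/\delta)$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants. The constants $c_0,c_1,c_2$ are large and universal, and $c$ is small and universal. An integral without limits is an average over the unit circle. We use $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|F\|_{L^2}^2=\int|F|^2$.

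## 3 Spectral Identification Algorithm

The algorithm estimates the output spectrum and then factors it. Factoring an estimated spectrum is a classical idea [13], and our spectral estimates are those of Capon [14]. What is specific here is the use of two horizons, both nearly proportional to $N$.

Put $T=\lfloor N/2\rfloor$ and replace the data by $(y_t+iy_{T+t})/\sqrt2$, $0\le t<T$. This sequence obeys (2) with circular complex Gaussian innovations. In Sections 3–4 and Appendices A–C, $y$ and $e$ denote these complex sequences.

### 3.1 Spectrum estimation with two horizons

Let $\mathcal P_p$ be the space of $1\times m$ complex polynomials of degree less than $p$. For $\phi\in\mathcal P_p$, put $(\phi*y)_t=\sum_j\phi_jy_{t-j}$ and
$$\|\phi\|_{y,p}^2=\frac1{T-p+1}\sum_{t=p-1}^{T-1}|(\phi*y)_t|^2 .$$
The matrix $\Gamma_{y,p}$ of this quadratic form is the sample covariance of $p$ consecutive outputs. Let $Z(z)$ be the block column with blocks $I,zI,\dots,z^{p-1}I$. The Capon spectrum is $\Phi_{y,p}=p(Z^*\Gamma_{y,p}^{-1}Z)^{-1}$. For every row vector $u$ and every $\|\cdot\|_{y,p}$-orthonormal basis $(\phi^j)$ of $\mathcal P_p$,
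$$u\Phi_{y,p}(z)u^*=p\min_{\phi(z)=u}\|\phi\|_{y,p}^2,\qquad \Phi_{y,p}^{-1}=\frac1p\sum_j(\phi^j)^*\phi^j . \tag{3}$$

For positive definite $X,Y$, let $d(X,Y)$ be the least $t$ with $\mathrm e^{-t}Y\preceq X\preceq\mathrm e^tY$. This is Thompson's metric. It is invariant under congruence and inversion. Set
$$p_1=\Big\lfloor\frac{T}{c_1(m+\ell)}\Big\rfloor,\qquad p_2=\Big\lfloor\frac T{34m}\Big\rfloor,\qquad L=c_2\ell^2,$$
and define, for $|z|=1$,
$$\hat\Phi(z)=\begin{cases}\Phi_{y,p_1}(z),&d(\Phi_{y,p_1}(z),\Phi_{y,p_2}(z))\le2L,\\ \Phi_{y,p_2}(z),&\text{otherwise.}\end{cases}$$

### 3.2 Factorization and realization

Every measurable $\Phi$ with $\kappa^{-1}I\preceq\Phi\preceq\kappa I$ on the circle equals $WW^*$, where $W$ and $W^{-1}$ are analytic and bounded by $\sqrt\kappa$ in the disc. The factor $W$ is unique up to a constant unitary matrix on the right [15]. We call $WW(0)^{-1}$ the *monic factor* of $\Phi$.

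Our estimate $\hat H$ is the coefficientwise real part of the monic factor of $\hat\Phi$. If either sample covariance is singular, we set $\hat H=I$. Neither $n$ nor $s$ is needed to compute it.

The Hankel-like matrix of [1] is $G=\mathcal O_f\mathcal K_p$, with blocks $CA^{i-1}(A-KC)^{p-j}K$ for $i\le f$ and $j\le p$. The lower left $f\times p$ block of $\mathcal T_{p+f}(H)$ equals $G\,\mathcal T_p(H)$. We define $\hat G$ from $\hat H$ by the same relation and pass it to the balanced realization step of [1].

## 4 Finite Sample Upper Bound

**Theorem 1 (Uniform upper bound).** Let $s\ge2$, $0<\delta\le1/4$ and $N\ge c_0smn(n+\ell^3)$. For every system obeying Assumption 1 and every $\Sigma_0$, with probability at least $1-\delta$,
$$\operatorname{err}_s(\hat H)\lesssim\sqrt{\frac{s(m+\log(s/\delta))}N}+\frac{smn(n+\ell^3)}N . \tag{4}$$
⋄

As in [1], let $\sigma_E$ be the least eigenvalue of $\mathcal T_p(H)(I_p\otimes\bar R)\mathcal T_p(H)^*$, and let $\mathcal C_1=8\|\mathcal T_f(H)\|\sqrt{\|\bar R\|/\sigma_E}$.

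**Corollary 1 (Hankel matrix).** On the event of Theorem 1 with $s=p+f$, we have $\|\hat G-G\|\le\frac14\mathcal C_1\operatorname{err}_s(\hat H)$. ⋄

**Remark 1 (Comparison).** The constant $\mathcal C_1$ is the one in Theorem 1 of [1], but the term $\|(A-KC)^p\|$ is absent. We may therefore fix $p=f=n+1$. Under Assumption 3, the deterministic Theorem 4 of [1] applies once $\|\hat G-G\|\le\sigma_n(G)/4$. It gives errors of order $N^{-1/2}$ for $A$, $C$ and $K$, with no factor of $\log N$. The constants of that last step still depend on the system. ⋄

**Remark 2 (Spectral zeros).** The proof uses only (2), $\rho(A)\le1$ and $\rho(A-KC)\le1$. Hence (4) also covers Gaussian innovation models with zeros of any multiplicity on the unit circle, including the over-differenced models of [7]. ⋄

The proof has three steps:

1. Show that the innovations excite all filters of length $2p_2$, at least weakly.
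2. Compare $\hat\Phi$ with the Capon spectrum of the innovations.
3. Transfer the comparison to the monic factors.

The algorithm commutes with changes of output coordinates, so we take $\bar R=I$ in this section and in Appendices A–C.

### 4.1 Excitation at long horizons

At horizon $p_1$, the sample covariance of $e$ is well conditioned by standard arguments (compare [16]). When the horizon is proportional to $N$, its least eigenvalue tends to zero [17]. The following crude bound is enough for us, and it is also used in the lower bound.

**Proposition 1 (Weak excitation).** Let $u_t$ be independent $\mu\times\mu'$ matrices with i.i.d. standard real or complex Gaussian entries. Suppose $\mu'J\ge16\mu q$ and $\delta\le1/2$, and put $M=100\mu\mu'(q+J)/\delta$. With probability at least $1-\delta$, every $1\times\mu$ complex polynomial $\phi$ of degree less than $q$ satisfies
$$\sum_{t=1}^J|(\phi*u)_t|^2\ge\mathrm e^{-O(\log^2M)}\|\phi\|_{L^2}^2 .$$
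⋄

### 4.2 Comparison of spectra

**Proposition 2.** Under the conditions of Theorem 1, with probability at least $1-\delta/2$, both sample covariances of $y$ are invertible, $\frac12I\preceq\Gamma_{e,p_1}\preceq2I$, and
$$\int d(\hat\Phi,H\Phi_{e,p_1}H^*)\lesssim\frac{mn(n+\ell^3)}N .$$
⋄

On a subspace of codimension at most $n$, filtering $y$ by $\phi$ is the same as filtering $e$ by $\phi H$. This makes the short horizon accurate outside a set of frequencies of measure $O(n/p_1)$. On that set the long horizon limits the error, at a total cost of $O(Ln/p_1+n^2/p_2)$.

### 4.3 Factorization error

We show that the monic factor is stable in the integrated metric $\int d$, with no bound on the dynamic range of the spectrum. Consequently $H^{-1}\hat H$ is close to the real part of the monic factor of $\Phi_{e,p_1}$. That factor does not involve the system. Its nonconstant coefficients are centered by symmetry, and Gaussian concentration gives the first term of (4).

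## 5 Lower Bounds

Call a system *admissible* if it has order $n$, obeys Assumptions 1 and 3, has $\rho(A)<1$, and starts from its stationary distribution.

**Theorem 2 (Lower bound).** Let $n,s\ge2$ and $0<\delta\le1/4$. Fix any algorithm, possibly randomized.

(i) If $N\ge s(m+\log(1/\delta))$, some admissible system has
$$\mathbb P\Big(\operatorname{err}_s>c\sqrt{s(m+\log(1/\delta))/N}\Big)>\delta .$$

(ii) If $N\ge smn^2$ and $n\ge c_0\log^2N$, some admissible system has
$$\mathbb P\big(\operatorname{err}_s>c\,smn^2/N\big)>1/3 .$$

Both parts remain true with Assumption 2 in place of stationarity, provided that in (ii) the algorithm receives $y_n,\dots,y_{n+N-1}$. ⋄

**Corollary 2 (Minimax rate).** Let $n,s\ge2$ and $\delta\le1/(2s)$. If $N$ exceeds a universal multiple of $sm(n^2+\ell^{12})$, then
$$\mathcal E\asymp\sqrt{\frac{s(m+\log(1/\delta))}N}+\frac{smn^2}N .$$
⋄

**Remark 3 (System matrices).** The product $CK$ is invariant under similarity. With $s=2$, Theorem 2 therefore bounds the error of $\hat C\hat K$ for every algorithm that returns a triple $(\hat A,\hat C,\hat K)$. ⋄

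The systems behind (ii) are perturbations of a moving average process. Let $\xi_t,\eta_t\in\mathbb R$ and $u_t\in\mathbb R^{m-1}$ be independent standard white noises. With $\nu=\lfloor(n-1)/2\rfloor$, put
$$y_t=\begin{bmatrix}\zeta_t\\u_t\end{bmatrix},\qquad \zeta=(1-z)^\nu*\xi+\beta\eta+(zF)*u,\qquad F(z)=\sum_{i<\nu}F_i(1-z)^i. \tag{5}$$
Raising $\beta$ from $0$ to $\omega^\nu$ moves $CK$ by about $\nu\omega$.

On a record of length $N$, the noise $\eta$ can be reproduced exactly by passing $u$ through a filter of length $p\asymp N/m$. If $\omega$ is a small multiple of $\nu/p$, the first $\nu$ Taylor coefficients of that filter can be absorbed into $F$, and the remainder into $\xi$. When $F$ is random, the change in $\beta$ is then nearly undetectable. This gives an error of order $\nu^2/p\asymp mn^2/N$.

The proviso at the end of Theorem 2 cannot be dropped. The next estimator uses the exponential window of cepstral analysis [18].

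**Theorem 3 (Steady-state initialization).** Let $m=1$, let Assumption 2 hold, and suppose $N\ge40n\log N$ with $N\ge2$. Put $r=1-20n\log N/N$ and
$$\hat h=\frac1r\int\bar z\,\log\Big|\sum_{t<N}y_t(rz)^t\Big|^2 .$$
Then $\mathbb E|\hat h-CK|\lesssim\sqrt{n/N}\,\log N$. ⋄

**Remark 4 (Sample complexity).** Fix a small accuracy for $CK$ and let $m=1$. Under Assumption 2, $O(n\log^2n)$ samples suffice. From a stationary start, order $n^2$ samples are necessary and sufficient. Thus exponential convergence of each individual filter does not make Assumption 2 harmless in the worst case. ⋄

## 6 Discussion and Future Work

Corollary 2 shows how far the first stage of [1] can be improved uniformly over systems. The stability margin, the initial covariance and the factors of $\log N$ can all be removed. The order $n$ also disappears from the leading term. What remains is $smn^2/N$, which dominates until $N\asymp smn^4$ when $\log(1/\delta)\lesssim m$.

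We have not determined the exact rate under Assumption 2 when the whole record is available and $N\ll smn^4$. Theorem 3 shows that it is different for one output. We also make no optimality claim for the dependence of the realization step on $\sigma_n(G)$. Finally, the hard systems in Theorem 2(ii) have spectra whose dynamic range is at least exponential in $n$. It would be useful to find the rate under a prescribed dynamic range, and to study the numerical cost of the algorithm.

## Appendix A. Persistence of Excitation

We use two standard discretizations. The norm of an $m\times m$ complex matrix is at most twice the maximum of its bilinear form over a net of $9^{2m}$ unit vectors, and the quadratic form suffices for Hermitian matrices [19]. By Bernstein's inequality, a trigonometric polynomial of degree less than $p$ is bounded by twice its maximum over the $8p$-th roots of unity.

**Lemma A.1.** If $c_1$ is large enough and $p\le2p_1$, then $\frac12I\preceq\Gamma_{e,p}\preceq2I$ with probability at least $1-\delta/8$.

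*Proof.* Extend $e$ by zero outside $[0,T)$. For $\phi\in\mathcal P_p$,
$$\sum_{t\in\mathbb Z}|(\phi*e)_t|^2=T\int\phi B\phi^*,\qquad B(z)=\frac1T\sum_{|t-t'|<p}e_te_{t'}^*z^{t-t'} .$$
For fixed $z$ and a unit row $u$, the variable $uB(z)u^*$ is a Gaussian quadratic form with mean one. Its matrix has spectral norm and squared Frobenius norm at most $2p/T$. The Hanson–Wright inequality [19] and the two nets give $\sup_z\|B-I\|\le1/8$, except with probability $16p\,9^{2m}\mathrm e^{-cT/p}\le\delta/16$.

The terms with $t<p-1$ contribute at most $\|\phi\|_{L^2}^2\sup_z|\sum_{t<p}e_tz^t|^2$. Those with $t\ge T$ obey the same bound with the last $p$ innovations. Except with probability $\delta/16$, the two suprema sum to $O(p(m+\ell))\le T/8$. The remaining terms therefore sum to between $3/4$ and $9/8$ times $T\|\phi\|_{L^2}^2$. Divide by $T-p+1\in[3T/4,T]$. ∎

### Proof of Proposition 1

Let $S(\phi)^2$ be the sum in the statement, so that $S$ is a seminorm. Let $D$ be the least multiple of $q$ with $D\ge q+J$. Then $D\le2q+J\le\frac98\mu'J$.

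Let $\Psi(\phi)$ be the average of $\log(1+|\phi(z)|^2)$ over the $D$-th roots of unity. These split into cosets $\Omega$ of the $q$-th roots. Write $\Psi_\Omega$ for the average over one coset.

**Step 1: One filter.** The $\mu'$ columns of $((\phi*u)_t)_{t\le J}$ are independent. Each has the form $X\gamma$ with $\gamma$ standard Gaussian. The matrix $XX^*$ is the leading $J\times J$ block of a $D\times D$ circulant $B$ with eigenvalues $|\phi(z)|^2$, $z^D=1$.

For unit vectors $v$, concavity gives $\log(1+v^*Bv)\ge v^*\log(I+B)v$. Summing over an eigenbasis of the block yields $\log\det(I+XX^*)\ge J\Psi(\phi)$. Moreover,
$$\mathbb E\,\mathrm e^{-|X\gamma|^2}\le\det(I+XX^*)^{-1/2}.$$
For real $\gamma$ this uses $2\operatorname{Re}(X^*X)\succeq X^*X$. Hence
$$\mathbb E\,\mathrm e^{-S(\phi)^2}\le\mathrm e^{-\mu'J\Psi(\phi)/2}.$$

**Step 2: A weighted union bound.** Let $\Lambda_\Omega$ consist of the polynomials whose values on $\Omega$ lie in $M^{-1}\mathbb Z[i]^\mu$. Then
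$$\sum_{\phi\in\Lambda_\Omega}\mathrm e^{-2\mu q\Psi_\Omega(M^2\phi)}=\Big(\sum_{v\in\mathbb Z^{2\mu}}(1+M^2|v|^2)^{-2\mu}\Big)^q\le\Big(\sum_{j\in\mathbb Z}\frac1{1+M^2j^2}\Big)^{2\mu q}\le2 .$$
By Step 1 and Markov's inequality, with probability at least $1-\delta/2$, every $\Omega$ and every $\phi\in\Lambda_\Omega$ satisfy
$$S(\phi)^2\ge\tfrac12\mu'J\,\Psi(\phi)-2\mu q\,\Psi_\Omega(M^2\phi)-\log(4D/\delta).$$
Markov's inequality for the squared Frobenius norm of the data matrix also gives $S(\phi)^2\le(2\mu\mu'qJ/\delta)\|\phi\|_{L^2}^2$ for all $\phi$, with probability at least $1-\delta/2$. We work on both events.

Given any $\phi$, choose $\Omega$ with $\Psi_\Omega(M^2\phi)\le\Psi(M^2\phi)$. Round its values on $\Omega$ toward zero to obtain $\phi'\in\Lambda_\Omega$. This does not increase $\Psi_\Omega(M^2\,\cdot)$, and $\|\phi-\phi'\|_{L^2}\le\sqrt{2\mu}/M$. Hence $S(\phi-\phi')\le1$. Since $\log(1+x^2)$ is 1-Lipschitz, also $\frac12\mu'J|\Psi(\phi)-\Psi(\phi')|\le1$. Therefore, for all $\phi$,
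$$(S(\phi)+1)^2\ge\tfrac18\mu'J\big(4\Psi(\phi)-\Psi(M^2\phi)\big)-\log M. \tag{A.1}$$

**Step 3: Choice of scale.** Let $\|\phi\|_{L^2}=1$ and $\psi_j=\Psi(M^{2j}\phi)$. The average of $|\phi|^2$ over the $D$-th roots is one. Keeping the largest term on one side and using Jensen's inequality on the other, we obtain
$$4j\log M/D\le\psi_j\le5j\log M\qquad(j\ge1).$$
The sequence cannot double at every step, so some $j$ with $3\le j\le O(\log M)$ has $\psi_{j+1}\le2\psi_j$. Applied to $M^{2j}\phi$, (A.1) gives
$$(M^{2j}S(\phi)+1)^2\ge(\tfrac83-1)\log M\ge4 .$$
Thus $S(\phi)\ge M^{-2j}$. ∎

## Appendix B. Proof of Proposition 2

Put $a(z)=\det(I-zA)$ and $b(z)=\det(I-z(A-KC))$. Each has the form $\prod_{j\le n}(1-\lambda_jz)$ with $|\lambda_j|\le1$. The next lemma is the Cayley–Hamilton cancellation that also underlies prefiltering [9].

**Lemma B.1 (Cancelling the state).** There is a subspace $\mathcal V_p\subset\mathcal P_p$ of codimension at most $n$ on which $\phi H\in\mathcal P_p$ and
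$$(\phi*y)_t=((\phi H)*e)_t\qquad(t\ge p-1).$$
It contains $a\phi'$ whenever $\deg\phi'<p-n$. The same holds with $(y,e,H,a)$ replaced by $(e,y,H^{-1},b)$.

*Proof.* Let $\Theta(\phi)=\sum_j\phi_jCA^{p-1-j}$ and $\mathcal V_p=\ker\Theta$. By (2),
$$(\phi*y)_t=\Theta(\phi)\hat x_{t-p+1}+\sum_{k<p}(\phi H)_ke_{t-k},\qquad(\phi H)_{p+k}=\Theta(\phi)A^kK .$$
The Cayley–Hamilton theorem gives $\Theta(a\phi')=0$. For the last claim, use the inverse system $(A-KC,K,-C)$. ∎

Part (b) of the next lemma follows Halász's construction for Turán's power sum problem; see [20].

**Lemma B.2 (Notch filters).** Let $p\ge2n$. Each of the following properties is achieved by some scalar polynomial $g=a\sigma$ with $\deg\sigma<p-n$ and $|g|\le1$ on the circle:

(a) $\int(1-|g|^2)=n/p$;

(b) $\int\log(1/|g|)\lesssim n^2/p$.

The same holds for $b$.

*Proof.* (a) Choose an $L^2$-orthonormal basis $(a\sigma_j)$ of $\{a\sigma:\deg\sigma<p-n\}$. Completing it to a basis of all polynomials of degree less than $p$ shows that $\sum_j|a\sigma_j|^2\le p$. By the Fejér–Riesz theorem, we can take $\sigma$ without zeros in the open disc and with $|\sigma|^2=p^{-1}\sum_j|\sigma_j|^2$.

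(b) Let $k=\lfloor p/n\rfloor\ge2$. Apply (a) to $1-z$ with horizon $k$. The result $g_1$ satisfies $|g_1|^2=1-|D_k|^2$, where $D_k=k^{-1}\sum_{j<k}z^j$.

At $z=\mathrm e^{i\theta}$, we have $1-|D_k|^2\gtrsim(k\theta)^2$ for $|\theta|\le\pi/k$, and $|D_k|^2\le1/2$ elsewhere. Since $\int|D_k|^2=1/k$,
$$-\log|g_1(0)|=-\int\log|g_1|\lesssim1/k .$$
Now take $g(z)=\prod_jg_1(\lambda_jz)$. It has the required form, and $|g|\le1$ by the maximum principle. Jensen's inequality gives $-\int\log|g|\le-\log|g(0)|\lesssim n/k$. ∎

For large $c_0$, both horizons are at least $2n$. Apply Lemma A.1 at $p_1$ and $2p_1$. Apply Proposition 1 with $\mu=m$, $\mu'=1$, $q=2p_2$ and $J=T-2p_2+1$, at confidence $1-\delta/8$. Together with Markov's inequality, these give an event of probability at least $1-\delta/2$ on which both conclusions of Lemma A.1 hold and
$$\sum_t|e_t|^2\le\frac{8mT}\delta,\qquad\|\psi\|_{e,2p_2}^2\ge\mathrm e^{-O(\ell^2)}\|\psi\|_{L^2}^2\quad(\psi\in\mathcal P_{2p_2}). \tag{B.1}$$
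The rest of the proof is deterministic.

Let $p\in\{p_1,p_2\}$, let $g$ be a notch filter for $a$, and let $\phi\in\mathcal P_p$. Then $g\phi\in\mathcal V_{2p}$, and convolution with $g$ does not increase energy. Hence
$$\|g\phi H\|_{e,2p}^2=\|g\phi\|_{y,2p}^2\le2\|\phi\|_{y,p}^2 . \tag{B.2}$$
In particular, both sample covariances of $y$ are invertible.

**Step 1: Short horizon.** Let $p=p_1$ and $d_1=d(\Phi_{y,p},H\Phi_{e,p}H^*)$. The map $\phi\mapsto\phi H$ is an isometry from $(\mathcal V_p,\|\cdot\|_{y,p})$ into $(\mathcal P_p,\|\cdot\|_{e,p})$.

Take an orthonormal basis of $\mathcal V_p$. Complete it with at most $n$ filters $\phi^j$, and complete its image with at most $n$ filters $\psi^j$. The common terms in (3) cancel, so
$$\|H^*\Phi_{y,p}^{-1}H-\Phi_{e,p}^{-1}\|\le\Delta:=\frac1p\sum_j\big(|\phi^jH|^2+|\psi^j|^2\big).$$
Since $\Phi_{e,p}^{-1}\succeq I/2$, it follows that $\min(1,d_1)\le4\Delta$.

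Take $g$ from Lemma B.2(a). By (B.2) and Lemma A.1, $\|g\phi^jH\|_{L^2}^2\le4$ and $\|\psi^j\|_{L^2}^2\le2$. Therefore
$$\int\min(1,d_1)\le\int(1-|g|^2)+4\int|g|^2\Delta\le25n/p_1 . \tag{B.3}$$

**Step 2: Long horizon.** Let $p=p_2$, and take $g_a,g_b$ from Lemma B.2(b). Fix a row $u$ and a point $z$ of the circle with $g_a(z)g_b(z)\ne0$.

A polynomial $\psi\in\mathcal P_{2p}$ satisfies $|\psi(z)|^2\le2p\|\psi\|_{L^2}^2$. Thus, by (B.1) and (B.2), every $\phi$ with $\phi(z)=u$ has
$$\|\phi\|_{y,p}^2\ge\mathrm e^{-O(\ell^2)}|g_a(z)|^2|uH(z)|^2 .$$
For the opposite bound, put $u'=uH(z)/g_b(z)$ and $\phi=u'g_bH^{-1}$. By Lemma B.1, $\phi\in\mathcal P_p$ and $(\phi*y)_t=u'(g_b*e)_t$ for $t\ge p-1$. Hence $\phi(z)=u$ and $\|\phi\|_{y,p}^2\le\mathrm e^{O(\ell)}|u'|^2$.

Now use (3) and $\frac12I\preceq\Phi_{e,p_1}\preceq2I$. For large $c_2$,
$$d_2:=d(\Phi_{y,p_2},H\Phi_{e,p_1}H^*)\le L+\gamma,\qquad\gamma:=-\log|g_ag_b|^2,\qquad\int\gamma\lesssim n^2/p_2 . \tag{B.4}$$

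**Step 3: The switch.** If $d_1>1$, the selected estimate has error at most $3L+\gamma$ in either case. If $d_1\le1$ and the short horizon is selected, the error is $d_1$. If $d_1\le1$ and the long horizon is selected, then $d_2>2L-1$. This forces $\gamma\ge L/2$, so $d_2\le3\gamma$. In all cases,
$$d(\hat\Phi,H\Phi_{e,p_1}H^*)\le3L\min(1,d_1)+3\gamma .$$
By (B.3) and (B.4), the integral is $O(Ln/p_1+n^2/p_2)=O(mn(n+\ell^3)/N)$. ∎

## Appendix C. Proof of Theorem 1

A function is in the Smirnov class if it is a bounded analytic function divided by a bounded outer function. Such a function is bounded in the disc by the essential supremum of its boundary values.

**Lemma C.1 (Stability in the integrated metric).** Let $V$ and $V^{-1}$ have entries in the Smirnov class, and suppose $D=\int\|\log VV^*\|\le1/s$. Then $\|\mathcal T_s(VV(0)^{-1})-I\|\lesssim sD$.

*Proof.* After multiplying on the right by a unitary matrix, we may assume $V(0)\succ0$. Let $o$ be the scalar outer function with $\log|o|=\frac12\|\log VV^*\|$ on the circle and $o(0)=\mathrm e^{D/2}$. Every coefficient of $\log(o/o(0))$ has modulus at most $D$.

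Both $U=V/o$ and $V^{-1}/o$ are contractions in the disc. Thus $\mathrm e^{-D}I\preceq U_0\preceq I$. We now use Carathéodory's argument. The function $2I-U-U^*$ is positive semidefinite on the circle, so its Fourier coefficients are bounded in norm by its mean. This gives
$$\|U_k\|\le2\|I-U_0\|\le2D\qquad(k\ge1).$$
The sum of the norms of the first $s$ coefficients is submultiplicative. For $VV(0)^{-1}=(o/o(0))\,UU_0^{-1}$, it is at most $\mathrm e^{sD}(1+2sD\mathrm e^D)=1+O(sD)$. The constant coefficient is $I$, and the claim follows. ∎

**Lemma C.2 (Well-conditioned spectra).** Suppose $\kappa^{-1}I\preceq\Phi,\Phi'\preceq\kappa I$. Write $\Phi=F\Sigma F^*$ and $\Phi'=F'\Sigma'F'^*$ with monic factors $F,F'$. Then
$$\|F-F'\|_{L^2}+|\Sigma-\Sigma'|\le c(\kappa)\|\Phi-\Phi'\|_{L^2},$$
where $c(\kappa)$ depends only on $\kappa$.

*Proof.* The matrices $F,F',\Sigma,\Sigma'$ and their inverses are bounded by $\kappa$. In the identity
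$$F'^{-1}(\Phi-\Phi')F^{-*}=F'^{-1}F\Sigma-\Sigma'(F^{-1}F')^*,$$
the mean is $\Sigma-\Sigma'$ and the part with positive frequencies is $(F'^{-1}F-I)\Sigma$. Both projections are contractions in $L^2$. ∎

**Step 1: White noise.** Write $p=p_1$ and $\mathcal G=\{e:\frac12I\preceq\Gamma_{e,p}\preceq2I\}$. For $e\in\mathcal G$, let $H^e$ be the monic factor of $\Phi_{e,p}$.

We have $\Gamma_{e,p}=EE^*$ for a normalized data matrix $E$. For $e,e'\in\mathcal G$, the corresponding matrices satisfy $\|E\|,\|E'\|\le\sqrt2$ and $|E-E'|\le\sqrt{2p/T}\,|e-e'|$. Thus
$$|\Gamma_{e,p}^{-1}-\Gamma_{e',p}^{-1}|\lesssim\sqrt{p/T}\,|e-e'| .$$
Cauchy–Schwarz along block diagonals gives $\|Z^*BZ\|_{L^2}\le\sqrt p\,|B|$ for every $B$. Hence $\|\Phi_{e,p}-\Phi_{e',p}\|_{L^2}\lesssim|e-e'|/\sqrt T$. By Lemma C.2, the map $X(e)=(H^e_1,\dots,H^e_{s-1})$ is $O(T^{-1/2})$-Lipschitz on $\mathcal G$. Extend it to all $e$ by Kirszbraun's theorem.

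The modulation $(M_\theta e)_t=\mathrm e^{it\theta}e_t$ preserves both $\mathcal G$ and the law of $e$. By (3), it replaces $\Phi_{e,p}(z)$ with $\Phi_{e,p}(\mathrm e^{i\theta}z)$. Therefore $X_k(M_\theta e)=\mathrm e^{ik\theta}X_k(e)$ on $\mathcal G$. Replace the extension by
$$\frac1{2\pi}\int_0^{2\pi}\mathrm e^{-ik\theta}X_k(M_\theta e)\,d\theta,\qquad1\le k<s .$$
The new map agrees with the old one on $\mathcal G$, obeys the same Lipschitz bound, and has mean zero.

For unit vectors $u,v$ and $|z|=1$, the centered variable $u^*(\sum_kX_kz^k)v$ is $O(\sqrt{s/T})$-Lipschitz. Apply Gaussian concentration and the nets of Appendix A. Outside an event of probability $\delta/2$, on $\mathcal G$,
$$\|\mathcal T_s(H^e)-I\|\le\sup_{|z|=1}\Big\|\sum_kX_kz^k\Big\|\lesssim\sqrt{\frac{s(m+\log(s/\delta))}N}. \tag{C.1}$$

**Step 2: Final expression.** Work on the event of Proposition 2. Factor $\hat\Phi=\hat W\hat W^*$ and $\Phi_{e,p_1}=WW^*$, and put $V=W^{-1}H^{-1}\hat W$. Since $a$ and $b$ are outer, $V$ and $V^{-1}$ are in the Smirnov class. Also $\|\log VV^*\|=d(\hat\Phi,H\Phi_{e,p_1}H^*)$. For large $c_0$, Lemma C.1 applies with $D\lesssim mn(n+\ell^3)/N$. Finally,
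$$H^{-1}\hat W\hat W(0)^{-1}=H^e\,W(0)\big[VV(0)^{-1}\big]W(0)^{-1}.$$
Here $\|H^e\|\le2$ and $\|W(0)^{\pm1}\|\le\sqrt2$. Lemma C.1 and (C.1) give (4) for the complex factor. Taking real parts cannot increase the error, since $H$ is real. ∎

**Proof of Corollary 1.** For large $c_0$, we have $\operatorname{err}_s\le1/2$. Let $\Delta$ be the matrix whose norm defines $\operatorname{err}_s$, partitioned after $p$ blocks. Put $B_k=\mathcal T_k(H)(I_k\otimes\bar R^{1/2})$. Block multiplication gives
$$\hat G-G=B_f\,\Delta_{21}(I+\Delta_{11})^{-1}B_p^{-1}.$$
Now use $\|B_p^{-1}\|=\sigma_E^{-1/2}$. ∎

## Appendix D. Proof of Theorem 2

We first prove the bounds for simple models. The next lemma then transfers them to admissible systems.

**Lemma D.1 (Perturbation).** Consider a stationary system (1) of order at most $n$, with $\rho(A)<1$, $Q,R\succeq0$ and positive definite spectral density. There is a sequence of admissible systems whose Markov parameters and innovation covariances converge to those of this system, and whose $N$-sample laws converge in total variation.

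*Proof.* Pad the state to dimension $n$. The output covariances are rational functions of $(A,C,Q)$ at positive lags. Their block Hankel matrix has rank $n$ when $A$ is diagonal with distinct nonzero entries, $Q=I$, and every entry of $C$ is one. So it has rank $n$ on a dense set.

Choose perturbations in that set with $Q,R\succ0$. Rank $n$ forces $(A,C)$ to be observable and $(A,K)$ to be controllable, so these systems are admissible. Their spectral densities converge uniformly. Lemma C.2 gives convergence of the factors, and the nonsingular $N$-sample covariances converge as well. ∎

By Fatou's lemma, a strict inequality $\mathbb P(\operatorname{err}_s>\epsilon)>\delta$ at a limit of admissible systems also holds at some admissible system.

We use two further facts. First, suppose two models have innovation covariances between $I$ and $2I$, and one estimate has error at most $\epsilon\le1/4$ for both. Then
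$$\|\mathcal T_s(H^{-1}H')-I\|\le8\epsilon. \tag{D.1}$$
Indeed, $X=\mathcal T_s(H^{-1}\hat H)$ and $X'=\mathcal T_s(H'^{-1}\hat H)$ are within $2\epsilon$ of $I$, and $\mathcal T_s(H^{-1}H')=XX'^{-1}$.

Second, testing with the all-ones vector shows that a scalar series with $\chi_0=0$ and $\chi_1,\dots,\chi_{s-1}\ge\kappa>0$ satisfies
$$\|\mathcal T_s(\chi)\|\ge s\kappa/4. \tag{D.2}$$

### Part (i)

Let $k(z)=z/(1-(1-1/s)z)$. Then $|k|\le s$ on the disc, $\|k\|_{L^2}^2\le s$, and $k_1,\dots,k_{s-1}\ge1/\mathrm e$. For $\vartheta\in\mathbb R^m$ with $|\vartheta|\le\varrho\le1/(4s)$, put
$$H_\vartheta=I+k\,\mathbf e_1\vartheta^*,\qquad\bar R=I .$$
This model has a realization (1) with the two states $\vartheta^*e_t$ and $(k*\vartheta^*e)_t$. The component of $e_t$ orthogonal to $\vartheta$ is the measurement noise. So Lemma D.1 applies.

The covariance of $N$ outputs is $I+\Delta$, where $\|\Delta\|\le9/16$ and $|\Delta|^2\lesssim Ns\varrho^2$. This holds both from a stationary start and from $\hat x_0=0$. Consequently $\mathrm{KL}(\mathbb P_\vartheta\|\mathbb P_0)\lesssim Ns\varrho^2$.

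Choose a $\varrho/4$-separated subset of the ball that contains $0$ and at least $3^m$ other points. By (D.2), distinct members satisfy $\|\mathcal T_s(H_\vartheta^{-1}H_{\vartheta'})-I\|\gtrsim s\varrho$. By (D.1), the events $E_\vartheta$ that the estimate has error at most $cs\varrho$ for model $\vartheta$ are disjoint.

Suppose $\mathbb P_\vartheta(E_\vartheta)\ge1-\delta$ for every member. Then some $\vartheta\ne0$ has $\mathbb P_0(E_\vartheta)\le\delta3^{-m}$. The data processing inequality gives
$$Ns\varrho^2\gtrsim\tfrac34\log(3^m/\delta)-\log2\gtrsim m+\log(1/\delta).$$
This fails when $\varrho$ is a small multiple of $\sqrt{(m+\log(1/\delta))/(Ns)}$. ∎

### Part (ii)

Use the family (5), with
$$p=\lceil32N/m\rceil,\qquad\omega=\nu/(\mathrm e^2p),\qquad\beta\in\{0,\omega^\nu\}.$$
Then $\nu\omega\asymp mn^2/N$ and $s\nu\omega\le1/100$. Moreover,
$$\omega^\nu\sum_{i\le\nu}\binom pi\le(\mathrm e\omega p/\nu)^\nu=\mathrm e^{-\nu}. \tag{D.3}$$

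**Step 1: Realization.** Let $\Pi$ be the orthogonal projection onto the span of the vectors $F_i^*$. Take as states $\xi_t$, the at most $\nu$ coordinates of $\Pi u_t$, and $\nu$ delay registers. The registers hold the contributions of earlier values of $\xi$ and $\Pi u$ to $\zeta_t,\dots,\zeta_{t+\nu-1}$.

The process noise is $(\xi_{t+1},\Pi u_{t+1})$. The measurement noise is $(\beta\eta_t,(I-\Pi)u_t)$, and the two noise sequences are independent. This realizes (5) with nilpotent $A$ and at most $2\nu+1\le n$ states. Lemma D.1 applies for every $\beta>0$.

The innovation model is
$$H=\begin{bmatrix}h_\beta&zF\\0&I\end{bmatrix},\qquad\bar R=\operatorname{diag}(r_\beta,I),\qquad r_\beta|h_\beta|^2=|1-z|^{2\nu}+\beta^2 .$$
For $\beta>0$, the real polynomial $h_\beta$ equals $\prod_{j\le\nu}(1-\lambda_jz)$ with $|\lambda_j|<1$. For $\beta=0$, we have $h_0=(1-z)^\nu$ and $r_0=1$.

**Step 2: The parameters are separated.** Let $\beta=\omega^\nu$ and $\chi=h_\beta/h_0$. Let $\varphi_k$ be the Fourier coefficients of
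$$\varphi(\theta)=\log\big(1+(\omega/|1-\mathrm e^{i\theta}|)^{2\nu}\big).$$
Then $\log r_\beta=\varphi_0$ and $\log\chi=\sum_{k\ge1}\varphi_kz^k$.

Since $\varphi(\theta)\le\nu\log(1+(\pi\omega/2\theta)^2)$, we have $|\varphi_k|\le\varphi_0\le\pi\nu\omega/2$. Thus $1\le r_\beta\le2$. Letting $\omega\to0$ in the same bound shows that the models with $\beta=0$ are also limits of admissible systems.

The function $\varphi$ decreases on $(0,\pi]$. It satisfies $\varphi(\pi/2)\le1/2$ and $\varphi(\theta)\ge2\nu\log(\omega/\theta)$. The integrand below is therefore nonnegative, and keeping only $[0,\omega]$ gives
$$\chi_1=\frac1\pi\int_0^\pi(\varphi(\theta)-\varphi(\pi/2))\cos\theta\,d\theta\ge\frac{\cos1}\pi\Big(2\nu\omega-\frac\omega2\Big)\ge\frac{\nu\omega}4 .$$
Next, write
$$\chi=\prod_j\Big(1+(1-\lambda_j)\frac z{1-z}\Big).$$
The numbers $1-\lambda_j$ have positive real parts and are closed under conjugation. So $\chi$ is a polynomial in $z/(1-z)$ with nonnegative coefficients, and $\chi_k\ge\chi_1$ for all $k\ge1$. By (D.2), $\|\mathcal T_s(\chi)-I\|\ge s\nu\omega/16$.

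Take any model $H$ with $\beta=0$ and any model $H'$ with $\beta=\omega^\nu$, possibly with different $F$. The upper left entry of $H^{-1}H'$ is $\chi$. By (D.1), no estimate has error at most $\epsilon=s\nu\omega/200$ for both.

**Step 3: The data are not separated.** Draw the entries of the $F_i$ independently from $\mathcal N(0,1)$. We show that the two resulting mixtures, for $\beta=0$ and $\beta=\omega^\nu$, are within $1/5$ in total variation.

First let $m\ge2$. Consider the equations
$$\sum_{j<p}\alpha_ju_{t-1-j}=\eta_t,\qquad0\le t<N,$$
in the unknown rows $\alpha_j$. The transpose of their coefficient matrix is the convolution map of Proposition 1 for the time-reversed sequence $u^*$, with $\mu=1$, $\mu'=m-1$, $q=N$ and $J=p$. The proposition applies because $(m-1)p\ge16N$.

Combine it with Markov's inequality for the energies of $u$ and $\eta$. On an event of probability at least $9/10$, determined by $(u,\eta)$, the least-norm solution exists and
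$$\Big(\sum_j|\alpha_j|\Big)\Big(1+\sum_{t=-p}^{N-1}|u_t|^2\Big)^{1/2}\le\mathrm e^{O(\log^2N)}. \tag{D.4}$$

By Taylor's formula, $z^j=\sum_{i<\nu}\binom ji(z-1)^i+(z-1)^\nu\psi_j(z)$, where $\psi_j$ is a polynomial bounded by $\binom j\nu$ on the disc. Together with (D.3), this gives
$$\omega^\nu\sum_j\alpha_jz^j=\sum_{i<\nu}F_i'(1-z)^i+(1-z)^\nu\psi(z),\qquad\sum_i|F_i'|+\sup_{|z|=1}|\psi|\le\mathrm e^{-\nu}\sum_j|\alpha_j| .$$
Put $\xi'_t=(\psi*u)_{t-1}$ for $-\nu\le t<N$. On $[0,N)$, the outputs generated by $(\xi,F)$ with $\beta=\omega^\nu$ are exactly those generated by $(\xi+\xi',F+F')$ with $\beta=0$.

By (D.4), the shift $(\xi',(F_i'))$ has Euclidean norm at most $\mathrm e^{-\nu+O(\log^2N)}$. This is at most $1/10$ because $n\ge c_0\log^2N$. Given $(u,\eta)$, the shift is fixed and $(\xi,(F_i))$ is standard Gaussian. Shifting a standard Gaussian vector changes its law in total variation by at most the norm of the shift. The mixtures are therefore within $1/10+1/10$ of each other.

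If $m=1$, let $\xi'$ be the $\nu$-fold partial sum of $\omega^\nu\eta$, started at time zero. Then $(1-z)^\nu*\xi'=\omega^\nu\eta$ on $[0,N)$. Since $N+\nu\le p$, the norms over this interval satisfy
$$|\xi'|\le\omega^\nu\binom{N+\nu-1}\nu|\eta|\le\mathrm e^{-\nu}|\eta| .$$
The same argument applies.

**Step 4: Conclusion.** By Steps 2 and 3, the probabilities of $\operatorname{err}_s>\epsilon$ under the two mixtures sum to at least $4/5$. Some fixed $(\beta,F)$ therefore has failure probability at least $2/5$. A nearby admissible system has failure probability greater than $1/3$.

Under Assumption 2, $y_t=\sum_{k\le t}H_ke_{t-k}$. The law of a finite record thus depends continuously on $\bar R$ and finitely many Markov parameters. For the limiting models, $H$ has degree at most $\nu$, so $y_n,\dots,y_{n+N-1}$ has the stationary law. This proves the last assertion of the theorem. ∎

**Proof of Corollary 2.** In (4), use $\log(s/\delta)\le2\log(1/\delta)$, $n\ell^3\le n^2+\ell^6$ and $sm\ell^6/N\le\sqrt{sm/N}$. This gives the upper bound.

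If $n\ge c_0\log^2N$, the two parts of Theorem 2 give the lower bound. Otherwise $smn^2/N\lesssim sm\ell^4/N\le\sqrt{sm/N}$, and part (i) suffices. ∎

## Appendix E. Proof of Theorem 3

Scaling the outputs does not change $\hat h$, so let $\bar R=1$. Put $\tau=1-r$ and $E(z)=\sum_{t\ge0}e_tz^t$. Under Assumption 2, $\sum_{t\ge0}y_tz^t=H(z)E(z)$ in the disc. The function $H=b/a$ has neither zeros nor poles there, so $\int\bar z\log|H(rz)|^2=rCK$. Therefore
$$r(\hat h-CK)=\int\bar z\log|E(rz)-B(z)|^2,\qquad B(z)=H(rz)^{-1}\sum_{t\ge N}y_t(rz)^t .$$

**Step 1: The tail is negligible.** Let $\varrho=1-\tau/2$, so that $r\le\varrho^2$. For $|z|\le\varrho$, we have $|H^{\pm1}|\le(4/\tau)^n\le N^n$. By Cauchy's estimate, $(\mathbb Ey_t^2)^{1/2}\le(t+1)N^n\varrho^{-t}$. Hence
$$(\mathbb E|B|^2)^{1/2}\le N^{2n}\sum_{t\ge N}(t+1)\varrho^t\le N^{2n+3}\mathrm e^{-\tau N/2}\le N^{-5}.$$
Both $E(rz)$ and $E(rz)-B(z)$ are centered planar Gaussians with second moment at least $1/2$. Their moduli thus have bounded moments of order $-1/2$. Now use
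$$|\log x-\log x'|\le4\big(|x-x'|/\min(x,x')\big)^{1/4}$$
and Cauchy–Schwarz. Deleting $B$ changes the integral by $O(1/N)$ in expected absolute value.

**Step 2: Variance.** The integral $\int\bar z\log|E(rz)|^2$ changes sign under $e_t\mapsto(-1)^te_t$, so its mean is zero. Put $X_\theta=\sqrt{1-r^2}\,E(r\mathrm e^{i\theta})$ and $\kappa(\theta)=(1-r^2)/(1-r^2\mathrm e^{i\theta})$. Then
$$\mathbb EX_\theta\bar X_{\theta'}=\kappa(\theta-\theta'),\qquad\mathbb EX_\theta X_{\theta'}=\kappa(\theta+\theta'),$$
and $\log|X_\theta|$ has bounded variance.

The correlation between square-integrable functions of two jointly Gaussian vectors is at most their largest canonical correlation [21, Ch. 10]. The real covariance matrix of $X_\theta$ has eigenvalues $(1\pm|\kappa(2\theta)|)/2$. If $|\kappa(2\theta)|$ and $|\kappa(2\theta')|$ are at most $1/2$, it follows that
$$|\operatorname{Cov}(\log|X_\theta|,\log|X_{\theta'}|)|\lesssim|\kappa(\theta-\theta')|+|\kappa(\theta+\theta')|+|\kappa(2\theta)|+|\kappa(2\theta')| .$$
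Otherwise the same inequality follows from the variance bound.

Integrating over $\theta$ and $\theta'$, the variance of the integral is $O(\int|\kappa|)=O(\tau\log(1/\tau))=O(n\log^2N/N)$. Since $r\ge1/2$, the theorem follows. ∎
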